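# Minimax Classification Rates in a Boltzmann Valley: Near-Exponential Exactly up to Gevrey Order 1 + 1/β

Claude

*Autonomous unpublished manuscript*

## Abstract

Boltzmann margin was proposed as a route to near-exponential classification rates that permits data close to the decision boundary. The existing guarantee, however, uses a mass condition that excludes such data. We study distributions whose density does reach the boundary and vanishes there like $\exp(-|\eta-1/2|^{-\beta})$, where $\eta$ is the posterior. For $\upsilon$-Hölder posteriors, the minimax excess error is $\exp(-\Theta(\ln^\upsilon n))$. For Gevrey posteriors of order $\sigma$, it is near-exponential if and only if $\sigma\le1+1/\beta$, the Gevrey order of the Boltzmann factor itself. Below this threshold it equals $\exp(-n^{\beta/(\beta+2)-o(1)})$ in every dimension. Nearest-neighbor voting misses these rates. In a smooth symmetric valley with a curved posterior, kNN has excess error $\exp(-(c+o(1))\ln^2(n/k))$ for an explicit $c$, and ensembling does not help.

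## 1 Introduction

How quickly a classifier approaches the Bayes error depends on how much data lie near the decision boundary. Tsybakov margin leads to polynomial rates. Massart margin forbids such data and leads to exponential rates. Yang, Shafaei and Lan (2026) introduced an intermediate condition, *Boltzmann margin*, under which the mass of $\{|\eta-1/2|\le t\}$ is at most $\alpha\exp(-\gamma t^{-\beta})$. They derived the near-exponential rate $\exp(-cn^{\beta/(\beta+2+d/\upsilon)})$ for k-nearest-neighbor (kNN) classification.

Their motivating example is a valley: the posterior crosses $1/2$ linearly, and the density sinks to zero at the crossing. Their theorem does not cover this example. It assumes that every ball has polynomially large mass, and this turns Boltzmann margin back into Massart margin (Remark 3.1). A sample from a valley misses a strip of width about $(\ln n)^{-1/\beta}$, and the boundary has to be located inside that strip. *How smooth must the posterior be for a classifier to cross a Boltzmann valley at a near-exponential rate, and can kNN do it?*

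We answer both parts. Here *near-exponential* means $O(\exp(-n^a))$ for some $a>0$. Table 1 lists the results. Its first four rows give matching upper and lower bounds over all classifiers.

| Classifier | Posterior | $\ln(1/\text{excess error})$ |
|---|---|---|
| minimax | Hölder, $\upsilon\ge1$ | $\Theta(\ln^\upsilon n)$ |
| minimax | Gevrey, $\sigma>\sigma_*$ | $\exp\big(\Theta((\ln n)^{1/(\beta(\sigma-1))})\big)$ |
| minimax | Gevrey, $\sigma=\sigma_*$ | $n^{\Theta(1)}$, with exponent below $\beta/(\beta+2)$ |
| minimax | Gevrey, $\sigma<\sigma_*$ | $n^{\beta/(\beta+2)}\exp\big(-\Theta((\ln n)^{\sigma/\sigma_*})\big)$ |
| kNN | $C^2$, symmetric valley, curvature $K>0$ | $(1+o(1))\ln^2(n/k)/(\gamma K^\beta)$ |
| any distance-weighted vote | one quadratic posterior | $O(\ln^2n)$ |

*Table 1: Rates in a Boltzmann valley, with $\sigma_*=1+1/\beta$.*

Section 2 discusses earlier work and Section 3 defines valleys. Section 4 gives the minimax rates, Section 5 treats kNN and ensemble kNN (ekNN), and Section 6 works through examples. The proofs are in the appendices.

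## 2 Related Work

### 2.1 Super-Polynomial Classification Rates

Koltchinskii and Beznosova (2005) and Audibert and Tsybakov (2007) obtain exponential rates under Massart margin. Cabannes and Vigogna (2023) obtain them for SVM without that margin, using a polynomial minimal-mass condition and a source condition. The mass condition fails in a valley.

Yang et al. (2026) is the closest work, and it contains no lower bounds. We know of no earlier minimax rate strictly between polynomial and exponential for a density that reaches the boundary.

We borrow two ideas from this literature. One is to bound the excess error through sup-norm deviations (Audibert and Tsybakov, 2007). The other is to obtain those deviations from $L^2$ bounds by interpolation (Cabannes, Rudi and Bach, 2021).

### 2.2 Regression with a Vanishing Design

Gaïffas (2005, Theorem 2) estimates an $s$-Hölder function, $s\le1$, at a zero of the design density $\exp(-|x|^{-\beta})$, and finds the rate $(\ln n)^{-s/\beta}$. Antoniadis, Pensky and Sapatinas (2014) study global rates for a known design with such zeros. The same logarithmic scale underlies our Hölder result. In our problem the zero set is unknown and is the object to be found.

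Demanet and Townsend (2019) extrapolate analytic functions by balancing polynomial degree against noise amplification. We use this balance too, for Gevrey functions and across a shrinking gap.

### 2.3 kNN Classification

Chaudhuri and Dasgupta (2014) analyze kNN through averages of the posterior over balls, and we follow that reduction. Hall, Park and Samworth (2008) and Cannings, Berrett and Samworth (2020) give exact expansions of the excess error when the density is positive on the decision boundary. Those expansions are polynomial in $k$ and $n$.

## 3 Preliminaries

Let $\mathcal X=[-1,1]^d$ with the Euclidean norm. We observe $n$ independent copies of $(X,Y)\in\mathcal X\times\{0,1\}$. The law $\mu$ of $X$ has density $f$, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. Put
$$\eta(x)=\mathbb E[Y\mid X=x],\qquad g=\eta-\tfrac12,\qquad b(t)=\exp(-\gamma|t|^{-\beta}),\quad b(0)=0.$$
The Bayes classifier is $\hat y_*=\mathbb I\{g\ge0\}$. The expected excess error of a classifier $\hat y$ is
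$$\mathcal E(\hat y)=\mathbb E\big[\,2|g(X)|\,\mathbb I\{\hat y(X)\ne\hat y_*(X)\}\big],$$
where the expectation includes the sample.

We use two families of posteriors $\eta:\mathcal X\to[0,1]$. In both, $\partial_u$ is the derivative along an arbitrary unit vector $u$.

- **Hölder class** $\mathcal H(\upsilon,L)$, for $\upsilon\ge1$. With $\ell=\lceil\upsilon\rceil-1$, we require $|\partial_u^j\eta|\le L$ for $1\le j\le\ell$ and $|\partial_u^\ell\eta(x)-\partial_u^\ell\eta(z)|\le L\|x-z\|^{\upsilon-\ell}$.
- **Gevrey class** $\mathcal G(\sigma,L)$, for $\sigma\ge1$. We require $|\partial_u^j\eta|\le L^j(j!)^\sigma$ for all $j\ge1$. The case $\sigma=1$ is analyticity.

The letter $\mathcal F$ denotes any one of these classes. All its members are $L$-Lipschitz. Positive constants $c,C$ may change from line to line and never depend on $n$. Rates are asserted for all large $n$.

### 3.1 Boltzmann Valley

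A distribution has an $(\alpha,\beta,\gamma)$ Boltzmann margin (Yang et al., 2026) if
$$\mu\{|g|\le t\}\le\alpha\,b(t)\qquad\text{for all }t>0.\tag{V1}$$
The following elementary observation, in the spirit of Audibert and Tsybakov (2007, Proposition 3.4), explains why the usual density condition must be replaced.

**Remark 3.1.** Yang et al. assume that $\eta$ is $(\lambda,\upsilon)$-Hölder and that $\mu(B(x,r))\ge\min(C_dr^d,1)$ for all $x$ and $r$. If $|g(x)|\le t$, then $|g|\le2t$ on $B(x,(t/\lambda)^{1/\upsilon})$. Hence $\min(C_d(t/\lambda)^{d/\upsilon},1)\le\alpha b(2t)$, which is false for small $t$. These assumptions and (V1) therefore imply Massart margin.

We ask instead that the density vanish no faster than another Boltzmann factor.

**Definition (Boltzmann Valley).** A distribution is a *Boltzmann valley* if it satisfies (V1) and the following two conditions.

- **(V2)** $f\ge\alpha'\exp(-\gamma'|g|^{-\beta})$ almost everywhere.
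- **(V3)** If $|g(x)|\le\rho$, there is a unit vector $u$ such that $x+su\in\mathcal X$ and $|g(x+su)-g(x)|\ge\rho|s|$ for all $|s|\le\rho$.

The density need not be known, continuous or symmetric. Throughout we take
$$L\ge1,\qquad \alpha\ge8\exp(16^\beta\gamma),\qquad \alpha'\le2^{-d},\qquad \gamma'\ge\gamma,\qquad \rho\le1/16.$$
Every valley satisfies the definition with such constants, since they only loosen it.

Fix all the constants. Let $\mathcal R_n(\mathcal F)=\inf_{\hat y}\sup\mathcal E(\hat y)$, where the supremum is over valleys with $\eta\in\mathcal F$, and put $\Lambda_n=\ln(1/\mathcal R_n(\mathcal F))$.

## 4 Results for Optimal Classifiers

One construction attains all the rates below. Let $\mathcal N_r\subset\mathcal F$ be a smallest $r$-net of $\mathcal F$ in the sup norm. Let $r_n$ be the smallest $r\in\{1,\frac12,\frac14,\dots\}$ with $\ln|\mathcal N_r|\le nr^2$. Define
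$$\hat\eta\in\arg\min_{\zeta\in\mathcal N_{r_n}}\sum_{i=1}^n(Y_i-\zeta(X_i))^2,\qquad \hat y_{LS}=\mathbb I\{\hat\eta\ge1/2\}.$$
This classifier uses $\mathcal F$ but none of the valley parameters.

**Theorem 4.1 (Hölder).** *For $\mathcal F=\mathcal H(\upsilon,L)$,*
$$c(\ln n)^\upsilon\le\Lambda_n\le C(\ln n)^\upsilon .$$
*The rate is attained by $\hat y_{LS}$.*

The power of $\ln n$ depends on neither $\beta$ nor $d$. A larger $\beta$ makes errors near the boundary cheaper, but it also widens the empty strip, and the two effects cancel. Lipschitz posteriors allow only polynomial rates. Every $\upsilon>1$ allows a super-polynomial rate, and no finite $\upsilon$ allows a near-exponential one.

Our main theorem locates the point at which near-exponential rates appear.

**Theorem 4.2 (Gevrey).** *Let $\mathcal F=\mathcal G(\sigma,L)$, $\sigma_*=1+1/\beta$ and $a_*=\beta/(\beta+2)$.*

*(i) If $\sigma<\sigma_*$, then*
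$$n^{a_*}\exp\big(-C(\ln n)^{\sigma/\sigma_*}\big)\le\Lambda_n\le n^{a_*}\exp\big(-c(\ln n)^{\sigma/\sigma_*}\big).$$

*(ii) If $\sigma=\sigma_*$, then $n^{a_1}\le\Lambda_n\le n^{a_2}$ for some $0<a_1\le a_2<a_*$.*

*(iii) If $\sigma>\sigma_*$, then*
$$\exp\big(c(\ln n)^{1/(\beta(\sigma-1))}\big)\le\Lambda_n\le\exp\big(C(\ln n)^{1/(\beta(\sigma-1))}\big).$$

*In each case $\hat y_{LS}$ attains the stated lower bound on $\Lambda_n$. In particular, the minimax rate is near-exponential if and only if $\sigma\le1+1/\beta$.*

The function $b$ is the classical example of a function of Gevrey order exactly $1+1/\beta$. So near-exponential rates are available precisely when the posterior is at least as smooth as the Boltzmann factor.

The intuition is as follows. A Gevrey bump of width $w$ can have height about $\exp(-w^{-1/(\sigma-1)})$, and it is invisible when $w\approx(\ln n)^{-1/\beta}$. For $\sigma>\sigma_*$, this hidden bump is larger than every negative power of $n$, and it determines the rate. For $\sigma<\sigma_*$, it is smaller than the sampling noise.

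Below the threshold, the exponent $\beta/(\beta+2)$ is dimension-free, and it is larger than $\beta/(\beta+2+d/\upsilon)$ for all $d$ and $\upsilon$. The theorem also identifies the order of the correction to this exponent.

### 4.1 Extended Results

The hardest distribution in a minimax bound may change with $n$. The next result shows that a single distribution suffices, in the sense of the individual lower bounds of Antos and Lugosi (1998). Let $U_n$ denote the upper bound on $\Lambda_n$ stated above for the class $\mathcal F$.

**Corollary 4.3 (Fixed Distribution).** *For every sequence of classifiers $\hat y_n$ and every sequence $\omega_n\to\infty$, there is a valley with $\eta\in\mathcal F$ such that $\mathcal E(\hat y_n)\ge\exp(-\omega_nU_n)$ for infinitely many $n$.*

Take $\omega_n=\ln n$. For Hölder classes, and for Gevrey classes with $\sigma>\sigma_*$, no classifier is then near-exponential on every valley. This remains true if the constants and the exponent may depend on the valley.

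## 5 Results for kNN and ekNN Classifiers

The kNN classifier predicts 1 when the average label $\hat\eta_k(x)$ of the $k$ nearest sample points is at least $1/2$. The ekNN classifier thresholds the average of $m$ such estimates. Each estimate uses $\tilde n$ independent observations, and the $m$ subsamples may overlap.

We first consider a setting that favors voting. A *symmetric valley* is a distribution with the following properties.

- The function $g$ is $C^2$. Its zero set $\Gamma$ is nonempty and lies in the interior of $\mathcal X$, and $\nabla g\ne0$ on $\Gamma$.
- The density is $f=\psi(|g|)$. Here $\psi$ is continuous, positive away from 0 and nondecreasing near 0, and $t^\beta\ln\psi(t)\to-\gamma$ as $t\to0$.

Define the curvature of the posterior across the boundary by
$$q(x)=\frac{\nabla g(x)^\top\nabla^2g(x)\nabla g(x)}{2\|\nabla g(x)\|^4},\qquad K=\max_{\Gamma}|q|.$$

**Theorem 5.1.** *Consider a symmetric valley, and suppose $k\ge(\ln n)^{3+4/\beta}$ and $k/n\to0$. Then the kNN classifier satisfies*
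$$\frac{\ln(1/\mathcal E(\hat y))}{\ln^2(n/k)}\longrightarrow\frac1{\gamma K^\beta},$$
*where the limit is $+\infty$ if $K=0$. The same holds for ekNN with $\tilde n$ in place of $n$, for every choice of $m$.*

When $K>0$, the rate has the order of the minimax rate for two derivatives, however smooth the posterior is. Ensembling leaves even the constant unchanged. The cause is bias: the vote is decided by the two ends of a ball that spans the valley, so curvature displaces the learned boundary.

### 5.1 Other Results

A *distance-weighted vote* predicts 1 at $x$ exactly when $\sum_iw_i(Y_i-\frac12)\ge0$. The weights $w_i\ge0$ may depend on $x$, on all the distances $\|X_j-x\|$, and on independent randomness. This covers kNN and ekNN for all $k,m,\tilde n$, as well as nonnegative radial kernel rules.

**Proposition 5.2.** *Every distance-weighted vote obeys the following bounds.*

*(i) If $g(x)=x_1/4+x_1^2/16$ and $f\propto b(g)$, then $\mathcal E\ge\exp(-C\ln^2n)$.*

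*(ii) Let $\gamma'>\gamma$ and $g(x)=x_1/4$. Let $f$ be proportional to the function equal to $b(g)$ on $\{g>0\}$ and to $\exp(-\gamma'|g|^{-\beta})$ on $\{g<0\}$. Then $\mathcal E\ge n^{-C}$.*

Both distributions are Boltzmann valleys with $\eta\in\mathcal G(1,1)$. On both, $\hat y_{LS}$ has excess error at most $\exp(-n^{a_*-o(1)})$.

## 6 Examples

After rescaling, the distribution simulated by Yang et al. (2026) is a symmetric valley with a linear posterior. Theorem 4.2 therefore gives a near-exponential guarantee for it, using $\hat y_{LS}$. It has $K=0$, which is the degenerate case of Theorem 5.1.

Now bend the posterior. Let $d=1$, $g(x)=x/4+\theta x^2$ with $0<\theta\le1/16$, and $f\propto b(g)$. Then $K=16\theta$. With their choice $k\asymp n^{(\beta+2)/(\beta+3)}$, Theorem 5.1 gives
$$\mathcal E(\hat y)=\exp\Big(-\frac{(1+o(1))\ln^2n}{\gamma(16\theta)^\beta(\beta+3)^2}\Big).$$
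Any fixed positive curvature, however small, thus rules out a near-exponential rate for this classifier.

## 7 Conclusion and Discussion

When the data reach the decision boundary, Boltzmann margin makes classification an extrapolation problem. Near-exponential rates survive exactly up to Gevrey order $1+1/\beta$. Attaining them in general requires more than a distance-weighted vote.

We have not identified the constants in Theorems 4.1 and 4.2, or the exact exponent at $\sigma=\sigma_*$. The classifier $\hat y_{LS}$ needs to know $\mathcal F$ and is not designed for efficient computation. An efficient rule that adapts to the smoothness would be of interest.

## A Basic Results and Tools

### A.1 Least Squares and Excess Error

If $\|\hat\eta-\eta\|_\infty\le\delta$, then errors occur only where $|g|\le\delta$. So (V1) gives
$$\mathcal E(\hat y_{LS})\le\alpha b(\delta)+\Pr\{\|\hat\eta-\eta\|_\infty>\delta\}.\tag{1}$$

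For $\mathcal H(\upsilon,L)$ we have $\ln|\mathcal N_r|\le Cr^{-d/\upsilon}$ (Kolmogorov and Tikhomirov, 1959), so $r_n\le Cn^{-\upsilon/(2\upsilon+d)}$. A Gevrey class lies in a Hölder class of every order, so for it $r_n\le n^{-1/2+o(1)}$.

**Lemma A.1.** *If $\eta\in\mathcal F$ and $\epsilon\ge9r_n$, then $\Pr\{\|\hat\eta-\eta\|_\mu>\epsilon\}\le\exp(-n\epsilon^2/80)$.*

*Proof.* Let $D_\zeta=(Y-\zeta(X))^2-(Y-\eta(X))^2$ and $v=\|\zeta-\eta\|_\mu^2$. Then $|D_\zeta|\le1$, $\mathbb ED_\zeta=v$ and $\mathbb ED_\zeta^2\le4v$. By Bernstein's inequality, the sample mean $\bar D_\zeta$ deviates from $v$ by $s$ in a given direction with probability at most $\exp(-ns^2/(8v+4s/3))$.

Some $\zeta_0$ in the net has $v\le\epsilon^2/4$. Taking $s=\epsilon^2/4$ gives $\Pr\{\bar D_{\zeta_0}\ge\epsilon^2/2\}\le e^{-n\epsilon^2/40}$. For each $\zeta$ with $v>\epsilon^2$, taking $s=v/2$ gives $\Pr\{\bar D_\zeta\le\epsilon^2/2\}\le e^{-n\epsilon^2/40}$.

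Outside these events, the minimizer has $v\le\epsilon^2$. Their total probability is at most $\exp(nr_n^2-n\epsilon^2/40)\le\exp(-n\epsilon^2/80)$. ∎

### A.2 Extrapolation across the Valley

The next lemma collects two classical polynomial inequalities.

**Lemma A.2.** *Let $p$ be a polynomial of degree less than $N$.*

*(i) On a cube $Q\subset\mathbb R^d$, $\ \sup_Q|p|\le N^d\big(|Q|^{-1}\int_Qp^2\big)^{1/2}$.*

*(ii) In one variable, for $0<a\le1/2$, $\ |p(0)|\le e^{2Na}\max_{a\le|s|\le1}|p(s)|$.*

*Proof.* For (i), expand $p$ in products of normalized Legendre polynomials. The one of degree $j$ is bounded by $\sqrt{2j+1}$, and $\sum_{j<N}(2j+1)=N^2$. Now apply Cauchy–Schwarz.

For (ii), let $M$ be the maximum. The even part of $p$ is $r(s^2)$, where $r$ has degree $j\le N/2$ and $|r|\le M$ on $[a^2,1]$. The extremal property of the Chebyshev polynomial $T_j$ gives
$$|r(0)|\le M\,T_j\Big(\frac{1+a^2}{1-a^2}\Big)\le M\Big(\frac{1+a}{1-a}\Big)^j\le Me^{4aj}.\qquad∎$$

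Now let $\eta\in\mathcal F$ be the posterior of a valley, let $\zeta\in\mathcal F$, and put $h=\zeta-\eta$. Let $p_x$ be the Taylor polynomial of $h$ at $x$ of degree $N-1$, and set
$$E_N(W)=\sup_{\|x-z\|\le W}|h(z)-p_x(z)|.$$

**Lemma A.3.** *For $0<W\le\rho$ and $0<t\le\rho W/4$,*
$$\|h\|_\infty\le2N^d\exp\Big(\frac{4Nt}{\rho W}\Big)\Big(e^{Ct^{-\beta}}\|h\|_\mu+E_N(W)\Big),$$
*where $C$ does not depend on $N$, $W$ or $t$.*

*Proof.* Suppose first that $|g(z)|\ge t$. Choose a cube $Q\subset\mathcal X$ containing $z$, of diameter $t/(2L)\le W$. On $Q$ we have $|g|\ge t/2$. By (V2), the root mean square of $h$ over $Q$ is at most $e^{Ct^{-\beta}}\|h\|_\mu$; the factor $|Q|^{-1/2}$ is absorbed in the exponential. Lemma A.2(i) applied to $p_z$ gives
$$|h(z)|\le B:=N^d\big(e^{Ct^{-\beta}}\|h\|_\mu+E_N(W)\big).$$

Suppose next that $|g(x)|<t$. Take $u$ from (V3) and set $a=2t/(\rho W)\le1/2$. For $a\le|s|\le1$,
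$$|g(x+sWu)|\ge\rho aW-t=t.$$
The first case then shows $|p_x(x+sWu)|\le B+E_N(W)\le2B$ for these $s$. Lemma A.2(ii) gives $|h(x)|\le2Be^{2Na}$. ∎

**Lemma A.4.** *For $\mathcal H(\upsilon,L)$ and $0<t\le\rho^2/4$,*
$$\|h\|_\infty\le e^{C_1t^{-\beta}}\|h\|_\mu+Ct^\upsilon.\tag{2}$$
*For $\mathcal G(\sigma,L)$, put $\kappa=\max\{\sigma/\sigma_*,\ \beta(\sigma-1)\}$. Then for every integer $N\ge1$,*
$$\|h\|_\infty\le e^{C_1N^\kappa}\|h\|_\mu+Ce^{-N}.\tag{3}$$

*Proof.* For (2), take $N=\ell+1$ and $W=4t/\rho$ in Lemma A.3, and use $E_N(W)\le2LW^\upsilon$.

For (3), Taylor's theorem gives $E_N(W)\le2(LWN^{\sigma-1})^N$. Put
$$c_0=\min(\rho,e^{-3}/L),\qquad W=c_0N^{1-\sigma},\qquad t=\tfrac14\rho c_0N^{-\kappa/\beta}.$$
Then $E_N(W)\le2e^{-3N}$. Since $\kappa/\beta\ge\sigma-1$ and $\kappa+\kappa/\beta\ge\sigma$, we have $t\le\rho W/4$ and
$$\frac{4Nt}{\rho W}=N^{\sigma-\kappa/\beta}\le\min(N,N^\kappa).$$
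In Lemma A.3, use the bound $N^\kappa$ for the first term and the bound $N$ for the second. Finally, $t^{-\beta}=CN^\kappa$, $N^d\le e^{CN^\kappa}$ and $N^de^{-2N}\le Ce^{-N}$. ∎

Note that $\kappa=\sigma/\sigma_*\le1$ when $\sigma\le\sigma_*$, and $\kappa=\beta(\sigma-1)>1$ otherwise.

## B Results for Optimal Classifiers

### B.1 Theorems 4.1 and 4.2: Upper Bounds on the Error

*Hölder case.* Take $\epsilon=n^{-1/(d+3)}\ge9r_n$, and choose $t$ with $e^{C_1t^{-\beta}}=\epsilon^{-1/2}$. By (2), the event $\|\hat\eta-\eta\|_\mu\le\epsilon$ implies $\|\hat\eta-\eta\|_\infty\le C(\ln n)^{-\upsilon/\beta}$. Lemma A.1 and (1) give
$$\mathcal E(\hat y_{LS})\le\alpha e^{-c(\ln n)^\upsilon}+e^{-n\epsilon^2/80}\le e^{-c'(\ln n)^\upsilon}.$$

*Gevrey case.* Take $\epsilon=\exp(-N-C_1N^\kappa)$. Suppose that
$$\epsilon\ge9r_n\qquad\text{and}\qquad n\epsilon^2\ge e^{\beta N}.\tag{4}$$
Then (3), Lemma A.1 and (1) with $\delta=Ce^{-N}$ give $\mathcal E(\hat y_{LS})\le(\alpha+1)\exp(-ce^{\beta N})$. It remains to choose $N$.

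If $\kappa<1$, take
$$N=\Big\lfloor\frac{\ln n-2C_1(\ln n)^\kappa}{\beta+2}\Big\rfloor.$$
Then $\ln(n\epsilon^2)\ge\beta N$ and $\epsilon=n^{-1/(\beta+2)+o(1)}$, so (4) holds. This gives the lower bound on $\Lambda_n$ in (i).

If $\kappa\ge1$, take $N=\lfloor c(\ln n)^{1/\kappa}\rfloor$, with $c$ so small that $\epsilon\ge n^{-1/4}$ and $e^{\beta N}\le\sqrt n$. Again (4) holds. This gives the lower bounds on $\Lambda_n$ in (ii) and (iii). ∎

### B.2 Theorems 4.1 and 4.2: Lower Bounds on the Error

For a function $H$ of one variable, define a norm $\|H\|_*$ on its domain as follows.

- In the Gevrey case, $\|H\|_*=\sup_{j\ge0}\|H^{(j)}\|_\infty/(j!)^\sigma$.
- In the Hölder case, $\|H\|_*$ is the maximum of $\|H^{(j)}\|_\infty$ for $0\le j\le\max(\ell,1)$ and the $(\upsilon-\ell)$-Hölder seminorm of $H^{(\ell)}$.

For $H$ on $[-1,1]$ with $\|H\|_*\le1/8$, let $P_H$ be the distribution with
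$$g(x)=G(x_1),\qquad G(s)=s/4+H(s),\qquad f=b(g)/Z.$$

We check that $P_H$ is a valley with $\eta\in\mathcal F$. We have $|G|\le3/8$ and $1/8\le G'\le3/8$, and $\eta\in\mathcal F$ because $L\ge1$. The function $G$ has a unique zero $s_0$, and $|s_0|\le1/2$. Also $|G(s)|>1/16$ for $|s|>3/4$. This gives (V3) with $u=e_1$. It also gives $2^{d-2}b(1/16)\le Z\le2^d$, from which (V1) and (V2) follow.

Call $h:\mathbb R\to\mathbb R$ a *bump of height $\delta$* if $\|h\|_*\le1$ and $h(0)=\|h\|_\infty=\delta>0$. Put
$$I(h)=\int_{-2}^2h(s)^2\,b(|s|+\delta)^{1/2}\,ds.$$

**Lemma B.1.** *Let $h$ be a bump of height $\delta\le\delta_0$, where $\delta_0$ is a small constant. Let $\lambda>0$ satisfy $\|H\|_*+\lambda\le1/8$, and put $H_\pm=H\pm\lambda h(\cdot-s_0)$. Then every classifier has excess error at least*
$$\exp\big(-C\lambda^{-\beta}[\delta^{-\beta}+nI(h)]\big)$$
*under one of $P_{H_+}$ and $P_{H_-}$. The constant $C$ does not depend on $H$, $h$ or $\lambda$.*

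*Proof.* Let $p_\pm$ be the two joint densities. We have $\sqrt{p_\pm}=u_\pm/\|u_\pm\|_2$, where
$$u_\pm(x,y)^2=b(g_\pm(x))\big(\tfrac12+(2y-1)g_\pm(x)\big),\qquad\|u_\pm\|_2^2=Z_\pm\ge c.$$
For $|t|\le3/8$, the derivative of $\sqrt{b(t)(\frac12\pm t)}$ is at most $Cb(t)^{1/4}$ in absolute value. At $x_1=s_0+s$, both $|g_+|$ and $|g_-|$ are at most $|s|+\delta$. The mean value theorem gives $\|u_+-u_-\|_2^2\le CI(h)$. Hence
$$\Delta:=\|\sqrt{p_+}-\sqrt{p_-}\|_2^2\le\frac{4\|u_+-u_-\|_2^2}{\|u_+\|_2^2}\le CI(h).$$
Since $I(h)\le4\delta^2$, we have $\Delta\le1$ when $\delta_0$ is small. Le Cam's inequality (Tsybakov, 2009, Section 2.4) gives
$$\int\min(p_+^{\otimes n},p_-^{\otimes n})\ge\tfrac12(1-\Delta/2)^{2n}\ge\tfrac12e^{-2n\Delta}.$$

The slab $|x_1-s_0|\le\lambda\delta$ has volume $2^d\lambda\delta$. On it, $g_+\ge\lambda\delta/2$ and $g_-\le-\lambda\delta/2$, and both marginal densities are at least $2^{-d}b(\lambda\delta/2)$. At each point of the slab, the two error probabilities sum to at least the last display. So the two excess errors sum to at least
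$$\tfrac12(\lambda\delta)^2\,b(\lambda\delta/2)\,e^{-2n\Delta}.$$
Taking logarithms proves the lemma. ∎

**Lemma B.2.** *There are bumps $h_n$ of heights $\delta_n\to0$ such that $\delta_n^{-\beta}+nI(h_n)$ is at most*

*(a) $C(\ln n)^\upsilon$ in the Hölder case;*

*(b) $\exp\big(C(\ln n)^{1/(\beta(\sigma-1))}\big)$ if $\sigma>\sigma_*$;*

*(c) $n^{a_*}\exp\big(-c(\ln n)^{\sigma/\sigma_*}\big)$ if $\sigma\le\sigma_*$.*

*Proof.* For (a) and (b), define $w\asymp(\ln n)^{-1/\beta}$ by $b(2w)^{1/2}=1/n$. A bump of height $\delta\le w$ that vanishes outside $[-w,w]$ has $nI(h)\le4$. So only $\delta^{-\beta}$ matters.

(a) Fix a smooth function $\phi$ supported in $[-1,1]$ with $0\le\phi\le\phi(0)=1$. For a small constant $c$, the function $cw^\upsilon\phi(s/w)$ is a bump of height $cw^\upsilon\le w$. Its height satisfies $\delta^{-\beta}\le C(\ln n)^\upsilon$.

(b) We use the classical infinite convolution (Hörmander, 1990, Section 1.3). Let $J$ be the least positive integer with $\frac{\sigma}{\sigma-1}J^{1-\sigma}\le w/2$. Set $a_j=\max(j,J)^{-\sigma}$, so that $\sum_{j\ge1}a_j\le w/2$. Let $V_j$ be independent and uniform on $[-a_j,a_j]$, and put
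$$\phi(s)=\Pr\Big\{\Big|s+\sum_jV_j\Big|\le w/2\Big\}.$$
Then $0\le\phi\le\phi(0)=1$, and $\phi$ vanishes outside $[-w,w]$. The density of $V_j$ has total variation $1/a_j$. Placing one derivative on each of the first $i$ factors of the convolution gives
$$|\phi^{(i)}|\le\prod_{j\le i}a_j^{-1}\le(i!)^\sigma(J^J/J!)^\sigma\le e^{\sigma J}(i!)^\sigma.$$
So $e^{-\sigma J}\phi$ is a bump of height $e^{-\sigma J}\le w$. The claim follows from $J\asymp(\ln n)^{1/(\beta(\sigma-1))}$.

(c) Here $\kappa=\sigma/\sigma_*\le1$ and $\sigma-\kappa=\kappa/\beta$. For large real $J$, put $\delta=e^{-\sigma J}$, $M=\lceil J^\kappa\rceil$ and
$$h(s)=\delta\Big(\frac{\sin(J^\sigma s/M)}{J^\sigma s/M}\Big)^M.$$
The function $h/\delta$ is the characteristic function of a random variable bounded by $J^\sigma$. Since $J^i\le e^Ji!$, we get $|h^{(i)}|\le\delta J^{\sigma i}\le(i!)^\sigma$. Thus $h$ is a bump of height $\delta$.

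Let $w=eM/J^\sigma\asymp J^{-\kappa/\beta}$, so that $\delta\le w$. For $|s|\ge w$ we have $|h(s)|\le\delta e^{-M}$. Splitting the integral at $|s|=w$ gives
$$I(h)\le4\delta^2\big(e^{-2M}+b(2w)^{1/2}\big)\le8\delta^2e^{-c_1J^\kappa}.$$
Choose $J$ so that
$$\sigma J=\frac{\ln n}{\beta+2}-c_2(\ln n)^\kappa,\qquad 0<c_2\le\frac1{2(\beta+2)}.$$
Then $J\ge\ln n/(2\sigma(\beta+2))$, and
$$\delta^{-\beta}=n^{a_*}e^{-\beta c_2(\ln n)^\kappa},\qquad nI(h)\le8n^{a_*}e^{2c_2(\ln n)^\kappa-c_1J^\kappa}.$$
The constant $c_1$ does not depend on $c_2$, so a small $c_2$ proves (c). ∎

Apply Lemma B.1 to these bumps with $H=0$ and $\lambda=1/8$. This gives all the upper bounds on $\Lambda_n$ and completes the proofs of Theorems 4.1 and 4.2. ∎

### B.3 Corollary 4.3

Choose the constants in $U_n$ so that $\delta_n^{-\beta}+nI(h_n)\le U_n$. Start from $H_0=0$, $n_0=0$ and $\lambda_1=1/16$.

At step $j$, apply Lemma B.1 to $H_{j-1}$, $\lambda_j$ and $h_{n_j}$, for a sufficiently large $n_j>n_{j-1}$. Since $\omega_n\to\infty$, one of the two perturbations, which we call $H_j$, gives $\hat y_{n_j}$ excess error at least $2\exp(-\omega_{n_j}U_{n_j})$.

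The map $H\mapsto P_H$ is continuous from the sup norm to total variation. So there is $\tau_j>0$ such that this excess error is at least $\exp(-\omega_{n_j}U_{n_j})$ whenever $\|H-H_j\|_\infty\le\tau_j$. Put $\lambda_{j+1}=\min(\lambda_j,\tau_j)/2$.

We have $\sum_j\lambda_j\le1/8$, so every step is admissible and $H_j$ converges to some $H$ with $\|H\|_*\le1/8$. Moreover $\|H-H_j\|_\infty\le2\lambda_{j+1}\le\tau_j$ for every $j$. The distribution $P_H$ therefore has the required property. ∎

## C Results for kNN and ekNN Classification

We use one elementary inequality repeatedly. Suppose $g_1+g_2\ge0$ and $f_i=\psi(|g_i|)$, with $\psi$ nondecreasing on the relevant range. The larger of $g_1,g_2$ then has the larger density, so
$$g_1f_1+g_2f_2=\frac{g_1+g_2}2(f_1+f_2)+\frac{(g_1-g_2)(f_1-f_2)}2\ge\frac{g_1+g_2}2(f_1+f_2).\tag{5}$$

### C.1 Theorem 5.1

Put $t=(\gamma/\ln(n/k))^{1/\beta}$, which tends to 0. For each fixed $a>0$,
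$$\psi(at)=(k/n)^{a^{-\beta}+o(1)},\qquad t=(k/n)^{o(1)},\qquad kt^4\ge c\ln^3n.\tag{6}$$
Choose $t_0>0$ so that $V=\{|g|\le t_0\}$ lies in the interior of $\mathcal X$, $\|\nabla g\|\ge v>0$ on $V$, and $\psi$ is nondecreasing on $[0,2t_0]$. All estimates below are uniform in $x$.

**Lemma C.1.** *Fix $\xi\in(0,1)$. Suppose that $g(x)>t_0$, or that $x\in V$ and $g(x)+q(x)t^2\ge\xi t^2$. Then*
$$\Pr\{\hat\eta_k(x)-\tfrac12\le\xi t^2/8\}\le\exp(-c\ln^3n).$$
*The mirrored statement holds with all signs reversed.*

*Proof.* Let $R$ be the distance from $x$ to its $(k+1)$-st nearest neighbor. By Chernoff's bounds:

- if $\mu(B(x,r))\ge4k/n$, then $\Pr\{R>r\}\le e^{-k/3}$;
- if $\mu(B(x,r))\le k/(4n)$, then $\Pr\{R\le r\}\le e^{-k/3}$.

Given $R=r$, the $k$ nearest labels, in random order, are independent with mean $\frac12+\bar g(r)$. Here $\bar g(r)$ is the $\mu$-average of $g$ over $B(x,r)$. By Hoeffding's inequality and (6), it suffices to find a set of radii that contains $R$ with probability at least $1-2e^{-k/3}$ and on which $\bar g\ge\xi t^2/4$. Put $A=6/v$.

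*Case 1: $g(x)>t_0$.* On $B(x,At)\cap\mathcal X$ we have $g\ge t_0/2$. This set has mass at least $ct^d\ge4k/n$. So the radii $r\le At$ suffice.

In the remaining cases $x\in V$. Write $\nu=\nabla g(x)/\|\nabla g(x)\|$. For $\|z\|\le At$,
$$\tilde g(z):=\frac{g(x+z)+g(x-z)}2=g(x)+\tfrac12z^\top\nabla^2g(x)z+o(t^2).\tag{7}$$
By (5), if $\tilde g\ge a\ge0$ on a set $D=-D$ of such vectors, then the $\mu$-average of $g$ over $x+D$ is at least $a$. Let $M\ge\max_V|q|$ be a large constant.

*Case 2: $g(x)\ge Mt^2$.* By (7), $\tilde g\ge t^2$ for $\|z\|\le At$. Hence $\bar g(r)\ge t^2$ for $r\le At$. On the cap $\{\|z\|\le At,\ \langle z,\nu\rangle\ge At/2\}$ we have $g(x+z)\ge2t$. By (6), $\mu(B(x,At))\ge ct^d\psi(2t)\ge4k/n$. Again the radii $r\le At$ suffice.

*Case 3: $|g(x)|\le Mt^2$.* Put $r_x=t/\|\nabla g(x)\|$ and $r_\pm=(1\pm\epsilon)r_x$, for a small fixed $\epsilon>0$. For $\|z\|\le r_+$,
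$$g(x+z)=t\langle z,\nu\rangle/r_x+O(t^2).$$
For the inner ball we use the largest density on it. For the outer ball we use the cap $\langle z,\nu\rangle\ge(1+\epsilon/2)r_x$. With (6), this gives
$$\mu(B(x,r_-))\le2^d\psi((1-\epsilon/2)t)\le\frac k{4n},\qquad \mu(B(x,r_+))\ge ct^d\psi((1+\epsilon/3)t)\ge\frac{4k}n.$$
So it suffices to treat $r\in[r_-,r_+]$. Let
$$D=\{\|z\|\le r:\ |\langle z,\nu\rangle|\ge(1-5\epsilon)r_x\}.$$
The part of $B(x,r)$ outside $x+D$ has mass at most $2^d\psi((1-4\epsilon)t)$. The cap $\langle z,\nu\rangle\ge(1-2\epsilon)r_x$ shows that $B(x,r)$ has mass at least $ct^d\psi((1-3\epsilon)t)$. By (6), the ratio of these masses is at most $(k/n)^c=o(t^2)$.

Every $z\in D$ lies within $\sqrt{13\epsilon}\,r_x$ of $r_x\nu$ or of $-r_x\nu$. Also $\frac12r_x^2\,\nu^\top\nabla^2g(x)\nu=q(x)t^2$. For small $\epsilon$, (7) therefore gives
$$\tilde g(z)\ge g(x)+q(x)t^2-C\sqrt\epsilon\,t^2-o(t^2)\ge\xi t^2/2\qquad(z\in D).$$
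Hence $\bar g(r)\ge(1-o(1))\xi t^2/2-o(t^2)\ge\xi t^2/4$.

The mirrored statement follows by exchanging the labels. ∎

*Proof of Theorem 5.1.* For each fixed $a>0$,
$$\ln\psi(at^2)=-(1+o(1))\frac{\ln^2(n/k)}{\gamma a^\beta}.\tag{8}$$

For the upper bound on the error, suppose $|g(x)|\ge(K+2\xi)t^2$. If $|g(x)|\ge(\max_V|q|+1)t^2$, then Lemma C.1 applies with the sign of $g(x)$. Otherwise $x$ is within $o(1)$ of $\Gamma$, so $|q(x)|\le K+\xi$, and the lemma again applies with that sign. Thus
$$\mathcal E(\hat y)\le2^d\psi((K+2\xi)t^2)+\exp(-c\ln^3n).$$

For the lower bound, let $0<3\xi<K$. By symmetry, assume $q(x_0)=K$ at some $x_0\in\Gamma$. Fix a neighborhood of $x_0$ in $V$ on which $q\ge K-\xi$. Since $\nabla g(x_0)\ne0$, the points of this neighborhood with
$$-(K-2\xi)t^2\le g\le-(K-3\xi)t^2$$
have volume at least $ct^2$. By Lemma C.1, each of them is wrongly labeled 1 with probability at least $1/2$. Thus
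$$\mathcal E(\hat y)\ge ct^4\psi((K-3\xi)t^2).$$
Apply (8) to both bounds and let $\xi\to0$. This proves the kNN statement.

For ekNN, apply Lemma C.1 to each subsample, with $\tilde n$ in place of $n$. Let $F$ be the fraction of subsamples whose estimate is at most $\frac12+\xi t^2/8$. The average estimate is at least $\frac12+\xi t^2/8-F$. By Markov's inequality, it exceeds $\frac12$ except with probability
$$\frac8{\xi t^2}\exp(-c\ln^3\tilde n)\le\exp(-c'\ln^3\tilde n).$$
This bound does not involve $m$, and the rest of the argument is unchanged. ∎

### C.2 Proposition 5.2

Both distributions are valleys by the checks in Appendix B.2. For the second one, the normalizer satisfies $2^{d-3}b(1/16)\le Z\le2^d$.

In both cases $|g|\le|x_1|/2$ and $f\le Cb(g)$. Define $w\asymp(\ln n)^{-1/\beta}$ by $b(w)=n^{-2}$. With probability at least $1/2$, no sample point has first coordinate in $[-2w,2w]$.

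Fix a query $x$ with $x_1=-a$, where $0<a\le w$. Its Bayes label is 0. Condition on the numbers $r_i=|X_{i1}+a|$, on the other coordinates of every $X_i$, and on the auxiliary randomness. This fixes the weights. With probability at least $1/2$, every $r_i$ is at least $w$.

Given $r_i=r$, the first coordinate of $X_i$ is $r-a$ or $-r-a$. If $r>1-a$, only the first value is possible, and there $g>0$. For $w\le r\le1-a$, we claim that the conditional mean of $g(X_i)$ is nonnegative when $a$ lies in the following ranges.

(i) Let $w^2/8\le a\le w^2/4$. The two values of $g$ have average $-a/4+a^2/16+r^2/16\ge0$. The claim follows from (5).

(ii) Let $\epsilon w/2\le a\le\epsilon w$, so that $a\le\epsilon r$. The logarithm of the ratio of $|g|f$ at the positive point to $|g|f$ at the negative point is at least
$$\ln\frac{1-\epsilon}{1+\epsilon}+\Big(\frac4r\Big)^\beta\big[\gamma'(1+\epsilon)^{-\beta}-\gamma(1-\epsilon)^{-\beta}\big].$$
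Since $r\le1$ and $\gamma'>\gamma$, this is nonnegative for a small fixed $\epsilon$.

On the event that all $r_i\ge w$, the labels are thus conditionally independent with means at least $1/2$. They can be coupled to dominate fair coins. For fair coins the weighted vote is symmetric about 0, so it is nonnegative with probability at least $1/2$. Hence $x$ is misclassified with probability at least $1/4$.

Finally, integrate over these queries. In (i) we have $|g|\ge w^2/64$, so
$$\mathcal E\ge cw^4\,b(w^2/64)\ge\exp(-C\ln^2n).$$
In (ii) we have $|g|\ge\epsilon w/8$, so
$$\mathcal E\ge cw^2\exp\big(-\gamma'(\epsilon w/8)^{-\beta}\big)\ge n^{-C}.\qquad∎$$
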